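\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{auxlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wskip}{W^{\mathrm{skip}}}
\DeclareMathOperator{\Bin}{Bin}

\title{The Price of Hidden Scores:\\ A Square-Root Law for Ranked Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user pays $c$ for each item she inspects on a list that is sorted by scores she cannot see. Let $V$ be the expected surplus she would earn if she saw every score. We prove that reading from the top with a simple quota rule earns at least $V-\sqrt{cV}$. This holds for every list length and every known distribution of independent, identically distributed items in which a higher score is good news. The constant is optimal, and the worst-case loss at a given $V$ is $\sqrt{2cV/\pi}+O(c)$. The proof is a lossless reduction to a newsvendor problem. The same square root measures how far the probability ranking principle and top-down browsing can be from optimal. For catalogs whose items no score can order, sorting by Weitzman's index can lose almost everything, but an ordering generated by a queue earns at least $(\sqrt V-\sqrt c)^2$ when $V>c$. Finally, when page quality is unknown and residual relevance is Gaussian, a cumulative standout rule attains the minimax order of loss without using a prior.
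\end{abstract}

\section{Introduction}

A search engine computes a score for every result and then withholds it. Only the order reaches the user. She learns which item is most promising, but not whether the promising items run out at rank three or at rank thirty. She has to guess where to stop, and both mistakes are costly.

Two conventions of information retrieval assume that this does little harm. The probability ranking principle tells the system to sort by score, and the cascade hypothesis has the user read from the top. \citet{ma} gives the second convention a Bayesian foundation, proving that linear traversal and a ``standout'' stopping rule are optimal. His argument is Gaussian, and it replaces each score by a fixed quantile, so that nothing about the scores is left to guess once the page mean is known. With real order statistics, the hidden scores correlate the ranks and the user's belief can depend on her whole history.

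This paper asks how much a sorted list, read from the top, gives up against the best possible interface and the best possible user. We keep the order statistics exact and impose no parametric form.

Our first contribution is a sharp answer. Let $c$ be the cost of an inspection, $V$ the surplus of a user who sees all scores, and $W$ the surplus of a top-down user who sees none. For iid items from a known distribution in which higher scores are good news,
\[
V-W\le\sqrt{cV}.
\]
Neither the length of the list, the accuracy of the ranker, nor the depth of search appears in the bound. If a search is worth a hundred inspections, no way of presenting the scores can recover more than a tenth of its value. The rule behind the bound is simple. The user asks how many items on a typical page would be worth inspecting given what she already holds. She stops once she has read about that many, adjusted by a safety margin.

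Second, we determine the worst case. It is a page of long shots, on which the user is a newsvendor facing an unknown number of worthwhile items. It loses $\sqrt{2cV/\pi}+O(c)$. On a variant of this page, a user who skips recovers almost all of the loss, and so does a system that deliberately promotes a bad item. Thus the square root is also the true worst-case error of each of the two conventions.

Third, we treat items whose relevance distributions cannot be ordered, such as a mix of safe results and long shots. Sorting by Weitzman's index is optimal when the user sees the indices. When she does not, it can destroy nearly all surplus. The system restores a square-root guarantee by demoting a few items so that rank becomes a reliable signal of the index.

Fourth, we drop all knowledge of page quality. With Gaussian residuals, a user who tracks her best find and one running total loses $O(\sqrt c\,\log^{1/4}(1/c))$ on every page, in units of the residual standard deviation. No policy has a smaller worst-case order. This covers Ma's model without its quantile approximation.

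Section~\ref{sec:setup} describes the model. Sections~\ref{sec:law} and~\ref{sec:sharp} give the square-root law and its sharpness. Section~\ref{sec:meter} designs rankings for unordered items, and Section~\ref{sec:unknown} treats unknown page quality.

\subsection*{Related Literature}

The closest work is \citet{ma}, from which we take the model. It names exact order statistics and the ranker's design problem as directions for further theory. The probability ranking principle is stated by \citet{robertson}, and the cascade model by \citet{craswell}. \citet{varian} brings costly search to retrieval, \citet{huang} derive stopping rules for stylized readers of result pages, and \citet{arampatzis} choose rank cutoffs on the system's side. We know of no earlier distribution-free bound on the surplus lost by hiding scores.

Our benchmark is the policy of \citet{weitzman}. We use the formula for its value due to \citet{kww}, in the version for several selections covered by \citet{singla}; see also \citet{choi}. To the user, a ranked list is a Pandora's box problem with correlated boxes. Constant-factor guarantees for general correlations \citep{chawla,gergatsouli} concern cost minimization against policies with a fixed order. Our guarantee concerns net surplus against a fully adaptive and better-informed searcher, and its ratio tends to one as $V/c$ grows.

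Inference from position also appears in industrial organization. In \citet{athey}, payoffs are binary and a failure at one link is bad news about those below. \citet{nocke} study a seller who gains from noisy positioning. \citet{janssen} handle the consumer's learning problem in the limit of many firms. These papers address incentives and equilibrium rather than worst-case loss.

Several tools are borrowed. The two-moment newsvendor inequality is due to \citet{scarf}. Section~\ref{sec:meter} uses the output theorem for queues \citep{burke,hsu}, and its admission control resembles the magician of \citet{alaei}. The statistic in Section~\ref{sec:unknown} is the cumulative sum of \citet{page}. The main new step is Lemma~\ref{lem:overshoot}, which shows that a newsvendor bound survives when the user's own discoveries determine the demand.

\subsection*{Research Limitation}

The distribution-free results require the user to know the distribution from which the page is drawn. Section~\ref{sec:unknown} shows that the $\sqrt{cV}$ bound fails without this knowledge, and its replacement assumes Gaussian residuals of known variance. The bounds are informative when a search is worth many inspections. Throughout, an item must be inspected before it is kept, and there are no snippets.

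\section{Basic Setup}\label{sec:setup}

The system retrieves $N$ items and privately observes a score $z_i$ for each. Given the scores, the relevances $x_i$ are independent and integrable. The user knows the joint distribution and the ordering rule, but sees only positions. She may inspect positions in any order. Each inspection costs $c>0$ and reveals one relevance.

She can keep up to $d\ge1$ inspected items, and each place left unfilled is worth the outside option $x_b$. Her \emph{surplus} is the sum of the $d$ largest values of $(x_i-x_b)^+$ among inspected items, less her inspection costs. The case $d=1$ is the payoff of \citet{ma}, measured relative to $x_b$. The case $d=N$ describes a user who collects every useful result.

\begin{assumption}[Good-News Scores]\label{as:good}
The pairs $(x_i,z_i)$ are iid with $\E|x_i|<\infty$, and $\Pr(x_i>v\mid z_i=z)$ is nondecreasing in $z$ for every $v$.
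\end{assumption}

The assumption holds for any integrable relevance distribution if $z_i=x_i+e_i$, where the noise is independent with a log-concave density, because such a signal has monotone likelihood ratios \citep{milgrom}. Gaussian, logistic, and Gumbel noise all qualify. Unless stated otherwise, the list is sorted by decreasing score, with ties broken at random.

Write $V$ for the highest expected surplus of an \emph{informed} user, who sees the scores. Without the scores, write $\Wskip$ for the highest expected surplus over all policies, and $W$ for the highest over \emph{top-down} policies, which inspect ranks $1,2,\ldots$ until they stop. Then $0\le W\le\Wskip\le V$. The \emph{loss} of a policy is $V$ minus its expected surplus. An informed user can reproduce any display generated from the scores, so no such display yields more than $V$.

\section{The Square-Root Law}\label{sec:law}

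\subsection*{Quota Rules}

Index items by rank. The \emph{reservation value} $r_t$ solves $\E[(x_t-r_t)^+\mid z_t]=c$. Let $M_t$ be the $d$-th largest among $x_1,\ldots,x_t$ and $d$ copies of $x_b$. Inspecting rank $t$ adds $(x_t-M_{t-1})^+$ to the user's holdings, so it covers its cost in expectation when $r_t>M_{t-1}$. We define $M_t$ along the whole list, wherever the user actually stops.

A \emph{quota} is a nonincreasing function $k:[x_b,\infty)\to\{0,1,2,\ldots\}$. The \emph{quota rule} reads from the top and goes on to rank $t\le N$ as long as $t\le k(M_{t-1})$. For $d=1$, it stops when the best find passes a threshold that falls with depth.

\begin{lemma}[Quota Accounting]\label{lem:account}
Condition on the scores.
\begin{enumerate}
\item[(a)] The informed user's optimal expected surplus is
\[
\int_{x_b}^\infty\E\min\bigl\{d,\#\{i:r_i>v,\ x_i>v\}\bigr\}\,dv.
\]
\item[(b)] Suppose the first $n$ items satisfy $r_1\ge\cdots\ge r_n$. Put $K(v):=\#\{t\le n:r_t>v\}$ and $T^\star:=\#\{t\le n:r_t>M_{t-1}\}$. The quota rule earns at least
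\begin{equation}\label{eq:account}
\int_{x_b}^\infty\E\min\bigl\{d,\#\{t\le k(v)\wedge K(v):x_t>v\}\bigr\}\,dv
-c\,\E\bigl(k(M_{T^\star})-T^\star\bigr)^+.
\end{equation}
\end{enumerate}
Both parts remain true if item $i$ costs $c_i\in(0,c]$ and $r_i$ is defined using $c_i$.
\end{lemma}

All proofs are in Appendix~\ref{app}. Part (a) is the known benchmark. On a sorted list we take $n=N$, and $T^\star$ is the depth at which the informed user stops. Part (b) separates the two mistakes. The integral falls short of the benchmark when the quota misses worthwhile items, and the last term charges for reading past $T^\star$.

\subsection*{A Newsvendor Reduction}

Under Assumption~\ref{as:good}, let $u(v)$ be the probability that an item drawn before sorting has reservation value above $v$. Write $B_u$ for a $\Bin(N,u)$ variable. At each level $v$, the user stocks $k(v)$ inspections against a demand $K(v)$ distributed as $B_{u(v)}$.

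Fix an allowance of $\beta>0$ wasted inspections, and define $q_\beta(u)$ by
\[
\E\bigl(q_\beta(u)-B_u\bigr)^+=\beta.
\]
This function is continuous and nondecreasing on $[0,1]$. It wastes $\beta$ at every fixed level. But \eqref{eq:account} evaluates waste at the level $M_{T^\star}$, which is produced by the same items that make up the demand. A bound at each fixed level does not in general extend to a random one. Here it does.

\begin{lemma}[Overshoot]\label{lem:overshoot}
Under Assumption~\ref{as:good}, $\E\bigl(q_\beta(u(M_{T^\star}))-T^\star\bigr)^+\le\beta$.
\end{lemma}

To see why, imagine lowering a score cutoff continuously. The informed search is more likely to be still running on pages that have had few items above the cutoff. Those pages have the most unused quota, and their unused quota is expected to shrink. Selection therefore works in the user's favor.

For a nondecreasing $q:[0,1]\to[0,\infty)$, the \emph{$q$-rule} draws $\xi$ uniformly from $[0,1)$ once and uses the quota $k(v)=\lfloor q(u(v))+\xi\rfloor$. Define its worst shortage rate
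\[
R(q):=\sup_{0<u\le1}\frac{\E(B_u-q(u))^+}{Nu}.
\]

\begin{proposition}[Newsvendor Reduction]\label{prop:reduction}
Under Assumption~\ref{as:good}, if $q\le q_\beta$, the $q$-rule loses at most $\beta c+R(q)V$. In particular, for every $\beta>0$,
\begin{equation}\label{eq:frontier}
V-W\le\beta c+R(q_\beta)V.
\end{equation}
\end{proposition}

The coefficient $R(q_\beta)$ depends only on $N$ and $\beta$. Balancing the two terms gives our main result.

\begin{proposition}[Square-Root Law]\label{prop:law}
Under Assumption~\ref{as:good}, for all $N$, $d$, $c$, and $x_b$,
\[
V-W\le\min\Bigl\{\sqrt{cV},\ \sqrt{2cV/\pi}+27c\Bigr\}.
\]
If $V\ge c$, a loss of at most $\sqrt{cV}$ is achieved by the $q$-rule with
\begin{equation}\label{eq:linear}
q(u)=\frac1{2\varepsilon}+\Bigl(1-\frac\varepsilon2\Bigr)Nu,\qquad\varepsilon:=\sqrt{c/V}.
\end{equation}
\end{proposition}

In \eqref{eq:linear}, $Nu(M)$ is the expected number of items on a fresh page that would be worth inspecting with $M$ in hand. The user trims this number slightly and adds a fixed margin. She never updates a belief about the hidden scores.

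\begin{corollary}[Near-Optimality of the Sorted List]\label{cor:interface}
Under Assumption~\ref{as:good}, no combination of reordering, disclosure of score information, and adaptive inspection improves on a sorted list read from the top by more than $\sqrt{cV}$. The same holds if Assumption~\ref{as:good} applies conditionally on a page parameter that the user observes.
\end{corollary}

Sorting does not depend on $c$, $d$, or $x_b$. A single list therefore gives this guarantee to users with different costs and needs at the same time.

\section{Sharpness}\label{sec:sharp}

A \emph{haystack} page has up to three kinds of item, in decreasing order of score. A \emph{promising} item has relevance $x_b+(1+w)c/p$, called a prize, with a small probability $p$, and relevance $x_b$ otherwise. Here $w>0$. An \emph{empty} item has relevance $x_b$. A \emph{spam} item has relevance $x_b-1$. Kinds are iid, so Assumption~\ref{as:good} holds. Inspection identifies spam at once, but it almost never separates promising items from empty ones.

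\begin{proposition}[Worst Case]\label{prop:sharp}
Fix $d$. The following hold on haystack pages without spam, for every ordering rule and every policy that does not see the scores.
\begin{enumerate}
\item[(a)] For all $N$, $\beta>0$, and $0\le R<R(q_\beta)$, some such page distribution forces a loss above $\beta c+RV$.
\item[(b)] For every $\lambda>0$, there is a sequence of them with $V\to\lambda c$ that forces a loss of at least $\sqrt{2cV/\pi}-c-o(1)$.
\item[(c)] There is a sequence of them with $V=c$ along which the attainable surplus tends to zero.
\end{enumerate}
\end{proposition}

By (a), the coefficient in \eqref{eq:frontier} is exact for every list length and allowance. By (b), the worst-case loss is determined to within a bounded number of inspections. By (c), the constant in $\sqrt{cV}$ cannot be reduced. Adding spam shows that the same loss can be due to the two conventions themselves.

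\begin{proposition}[Skipping and Reordering]\label{prop:skip}
There is a sequence of haystack distributions with $V/c\to\infty$ along which
\[
V-W=(1+o(1))\sqrt{2cV/\pi},\qquad V-\Wskip=O\bigl(c^{2/3}V^{1/3}\bigr),
\]
and a different ordering rule lets a top-down user lose at most $(1+o(1))c$.
\end{proposition}

The skipping user finds the start of the spam by bisection and infers where the promising items end. The better ordering puts spam directly after the promising items, where it serves as a stop sign. Each departure gains, to first order, all that Proposition~\ref{prop:law} permits.

\section{Ranking Items That No Score Can Order}\label{sec:meter}

Assumption~\ref{as:good} orders the items by stochastic dominance. We now allow arbitrary relevance distributions and unequal costs. The system's private information is which items match the query.

\begin{assumption}[Independent Catalog]\label{as:catalog}
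Catalog item $j\in\{1,\ldots,N\}$ is \emph{live} with probability $\ell_j$, independently across items. A live item draws its relevance independently from an arbitrary integrable distribution $F_j$. Otherwise its relevance is $x_b$. Inspecting item $j$ costs $c_j\in(0,c]$. The system and the informed user see which items are live. The ordinary user sees only positions.
\end{assumption}

The natural ordering, by reservation value, is no longer safe.

\begin{proposition}[Failure of Index Sorting]\label{prop:fail}
For every $A>c$, there are catalogs with $d=1$, equal costs, and $V\ge(A-c)/2$ on which sorting by reservation value makes $\Wskip$ arbitrarily small.
\end{proposition}

In the example, the one valuable item sits behind a long and unpredictable run of break-even long shots. The remedy is to make positions more predictable.

Label the catalog so that the reservation values of the items, when live, satisfy $r_1\ge\cdots\ge r_N$. Fix $\gamma\in(0,1)$. Independently of the page, draw an initial stock $X_0$ of \emph{tokens} and independent indicators $a_j\in\{0,1\}$ with
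\[
\Pr(X_0=n)=(1-\gamma)\gamma^n\quad(n\ge0),\qquad
\Pr(a_j=1)=\pi_j:=\frac{\gamma\ell_j}{1-\ell_j+\gamma\ell_j}.
\]
The \emph{metered ranking} passes through the catalog once. At step $j$ it adds $a_j$ tokens to the stock. Then, if item $j$ is live and a token is available, it spends one token and admits the item. Admitted items head the list in catalog order, and all others follow. The user knows the token schedule and adopts the quota
\begin{equation}\label{eq:tokens}
k(v)=X_0+\sum_{j:\,r_j>v}a_j.
\end{equation}

\begin{proposition}[Metered Ranking]\label{prop:meter}
Under Assumption~\ref{as:catalog}, the metered ranking with quota \eqref{eq:tokens} earns at least $\gamma V-c\gamma/(1-\gamma)$. If $V>c$, the choice $\gamma=1-\sqrt{c/V}$ earns at least
\[
\bigl(\sqrt V-\sqrt c\bigr)^2,
\]
and so does some fixed token schedule.
\end{proposition}

The tokens form a stationary queue that is served by live items. Its output is an independent thinning of the page, and its length is independent of its past output. Hence the expected unused quota is $\gamma/(1-\gamma)$ wherever an informed search of the admitted items ends. Haystacks without spam satisfy Assumption~\ref{as:catalog}, so no ordering improves the order $\sqrt{cV}$ of the loss. Unlike sorting under Assumption~\ref{as:good}, metering is tuned to the user's costs and to $V$.

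\section{Unknown Page Quality}\label{sec:unknown}

We now let the page be arbitrary, with any dependence among its scores. In exchange, we use the Gaussian residuals of \citet{ma}.

\begin{assumption}[Arbitrary Sorted Page]\label{as:gauss}
Let $d=1$ and $x_t=\mu_t+\eta_t$, where the $\eta_t$ are iid $\N(0,\sigma^2)$ and $\sigma>0$ is known. The means $\mu_1\ge\cdots\ge\mu_N$ are arbitrary. Only the informed user sees them.
\end{assumption}

Let $\kappa$ solve $\E(\eta_t-\kappa)^+=c$, and put $p:=\Pr(\eta_t>\kappa)$. The informed user stops before rank $t$ if $M_{t-1}-\mu_t\ge\kappa$. The \emph{cumulative standout rule} replaces $\mu_t$ by $x_t$ and accumulates the evidence:
\[
S_0=0,\qquad S_t=\bigl(S_{t-1}+M_{t-1}-x_t-\kappa\bigr)^+.
\]
It reads from the top until $S_t\ge h:=3\sigma/(2\sqrt p)$ or the list ends.

\begin{proposition}[Prior-Free Browsing]\label{prop:cusum}
Suppose Assumption~\ref{as:gauss} holds.
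\begin{enumerate}
\item[(a)] For all $N$, $x_b$, and $\mu_1\ge\cdots\ge\mu_N$, the cumulative standout rule loses at most $3\sigma\sqrt p+c$.
\item[(b)] As $c/\sigma\to0$ with $N\ge p^{-2}$, every policy, even one that skips, loses at least $(1/20-o(1))\sigma\sqrt p$ on one of two pages that both have $V\le\sigma\sqrt p/2$.
\end{enumerate}
\end{proposition}

Gaussian tail estimates give $p\sim(c/\sigma)\sqrt{2\log(\sigma/c)}$. The minimax loss is therefore of order $\sqrt{c\sigma}\,\log^{1/4}(\sigma/c)$. On the pages in (b) this is much larger than $\sqrt{cV}$, so unknown page quality is a separate source of loss.

Consider Ma's Gaussian model with exact order statistics. Given the page mean $\mu$ and the scores, the relevances are independent normals. They have the common variance $\sigma_\eta^2$ and decreasing means $(1-\rho)\mu+\rho z_t$, where $\rho$ is the reliability ratio. Part (a) applies page by page with $\sigma=\sigma_\eta$. Linear traversal in that model is thus within $3\sigma_\eta\sqrt p+c$ of optimal, for every $N$ and every prior on $\mu$.

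\section{Summary}

With a known distribution of iid items and good-news scores, hiding the scores costs at most the geometric mean of the value of search and the cost of one inspection. The worst case is exactly a newsvendor problem, and the same bound measures the error of sorting by score and of reading from the top. For unordered catalogs, a metered ranking preserves the square-root rate where index sorting fails. For unknown pages with Gaussian residuals, a cumulative standout rule is minimax up to a constant.

Two questions remain. One is the best constant for unordered catalogs, which lies between $\sqrt{2/\pi}$ and $2$ as $V/c\to\infty$. The other is whether metering extends to items with more than two privately observed states.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas and Proofs}\label{app}

Throughout, $Z$ is standard normal.

\begin{auxlemma}[Scarf's Inequality]\label{aux:scarf}
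Let $Y$ have mean $\Lambda$ and variance $s^2$. For $a\in\mathbb R$, put $O=\E(a-Y)^+$ and $D=\E(Y-a)^+$. Then $OD\le s^2/4$. If $s^2\le\Lambda$ and $a=\Lambda+\beta-\Lambda/(4\beta)$ with $\beta>0$, then $O\le\beta$ and $D\le\Lambda/(4\beta)$.
\end{auxlemma}

\begin{proof}
We have $O-D=a-\Lambda$ and $(O+D)^2\le\E(Y-a)^2=s^2+(O-D)^2$, which gives the first claim. In the second, $O-\beta=D-\Lambda/(4\beta)$. If this common value were positive, then $OD>\Lambda/4\ge s^2/4$.
\end{proof}

\begin{auxlemma}[Normal Approximation]\label{aux:clt}
If $s^2=Nu(1-u)>0$ and $f$ is $1$-Lipschitz, then $|\E f(B_u)-\E f(Nu+sZ)|\le1$.
\end{auxlemma}

\begin{proof}
\citet{goldstein} proves the following. For independent centered $Y_i$ with total variance $s^2$, the $L^1$ distance between the distribution functions of $\sum_iY_i/s$ and $Z$ is at most $s^{-3}\sum_i\E|Y_i|^3$. This distance bounds the difference in expectation of any $1$-Lipschitz function. For centered Bernoulli variables, $\sum_i\E|Y_i|^3\le s^2$. Rescaling by $s$ gives the claim.
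\end{proof}

\begin{auxlemma}[Haystack Limit]\label{aux:hay}
On a haystack page, let $K$ count the promising items. As $p\to0$ with everything else fixed, $V=cw\,\E K+O(p)$. Uniformly over ordering rules and policies, the loss is
\[
c\,\E\bigl[w\cdot\#\{\text{promising items not inspected}\}+\#\{\text{other items inspected}\}\bigr]+O(p),
\]
where the counts refer to the run of the policy in which no prize appears.
\end{auxlemma}

\begin{proof}
If $P$ prizes are found, the gross gain is $\min\{d,P\}(1+w)c/p$. The difference $P-\min\{d,P\}$ is at most the number of pairs of prizes on the page, whose mean is at most $N^2p^2$. Given the scores, the decision to inspect an item is independent of its own prize. So $\E P$ is $p$ times the expected number of promising items inspected. Up to $O(p)$, each promising inspection therefore contributes $wc$, and each other inspection contributes $-c$. The actual run differs from the run without prizes with probability at most $Np$. The informed user maximizes the resulting expression by inspecting exactly the promising items.
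\end{proof}

\subsection{Proof of Lemma~\ref{lem:account}}

\paragraph{Step 1: Part (b).}
Put $G_t:=\E[(x_t-M_{t-1})^+\mid x_1,\ldots,x_{t-1}]-c_t$. A top-down policy that stops at depth $T$ earns $\E\sum_{t\le T}G_t$. We have $G_t\ge-c$, and $G_t>0$ exactly when $r_t>M_{t-1}$. Since $c_t=\int_{r_t}^\infty\Pr(x_t>v)\,dv$,
\begin{equation}\label{eq:gain}
G_t^+=\int_{x_b}^\infty\ind\{M_{t-1}\le v<r_t\}\Pr(x_t>v)\,dv.
\end{equation}
The ranks $t\le n$ with $r_t>M_{t-1}$ are $1,\ldots,T^\star$, because $r_t$ is nonincreasing and $M_t$ is nondecreasing. Negative terms thus occur only after $T^\star$. If the quota rule inspects $t>T^\star$, then $t\le k(M_{t-1})\le k(M_{T^\star})$. The negative terms therefore total at least $-c(k(M_{T^\star})-T^\star)^+$.

If $M_{t-1}\le v$ and $t\le k(v)$, the rule inspects rank $t$. By \eqref{eq:gain}, the positive terms have expectation at least
\[
\int_{x_b}^\infty\E\sum_{t\le k(v)\wedge K(v)}\ind\{M_{t-1}\le v<x_t\}\,dv.
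\]
The sum counts the first $d$ relevances above $v$ in its range. This proves \eqref{eq:account}.

\paragraph{Step 2: Part (a).}
Sort by reservation value and take $n=N$ and $k=K$. This rule stops at $T^\star$, and $K(M_{T^\star})\le T^\star$. By (b), it earns at least the stated value.

The converse is the argument of \citet{kww}. Let any policy inspect the set $I$ and keep $J\subseteq I$, with $|J|\le d$. The event $i\in I$ is independent of $x_i$, so the expected cost is $\E\sum_{i\in I}(x_i-r_i)^+\ge\E\sum_{i\in J}(x_i-r_i)^+$. The expected surplus is thus at most $\E\sum_{i\in J}(x_i\wedge r_i-x_b)$. This is at most the expected sum of the $d$ largest values of $(x_i\wedge r_i-x_b)^+$, which is the stated integral. \qed

\subsection{Proof of Lemma~\ref{lem:overshoot}}

\paragraph{Step 1: A continuous cutoff.}
Represent each score as a nonincreasing function of an independent uniform variable $U_i$, called the item's location. Sorting by increasing location, $U_{(1)}<\cdots<U_{(N)}$, sorts by score with random tie-breaking. By Assumption~\ref{as:good}, the reservation value is nonincreasing in location. It exceeds $v$ at locations below $u(v)$, and does not at locations above $u(v)$. Given the first $t-1$ items, $U_{(t)}$ has a density. Hence, almost surely, $U_{(t)}\ne u(M_{t-1})$, and $t\le T^\star$ exactly when $U_{(t)}<u(M_{t-1})$.

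Let $n(y):=\#\{i:U_i\le y\}$ and
\[
L:=\inf\{y\in[0,1]:u(M_{n(y)})\le y\}.
\]
The map $y\mapsto u(M_{n(y)})-y$ is decreasing, right-continuous, and nonpositive at $1$. Thus $u(M_{n(L)})\le L$, and $L>y$ exactly when $u(M_{n(y)})>y$.

If $U_{(t)}<u(M_{t-1})$, every $y<U_{(t)}$ has $u(M_{n(y)})\ge u(M_{t-1})>y$, so $L\ge U_{(t)}$. If $U_{(t)}>u(M_{t-1})$, points just below $U_{(t)}$ satisfy $u(M_{n(y)})\le y$, so $L<U_{(t)}$. Therefore $T^\star=n(L)$ almost surely. Put $Y(y):=(q_\beta(y)-n(y))^+$. Since $q_\beta$ is nondecreasing, it suffices to prove $\E Y(L)\le\beta$.

\paragraph{Step 2: The drift crosses zero once.}
Fix $0\le y<y'\le1$. Condition on the locations and relevances of the items located at or before $y$, and suppose there are $n$ of them. The increment $n(y')-n(y)$ is distributed as $D_n\sim\Bin(N-n,(y'-y)/(1-y))$. The conditional mean of $Y(y')-Y(y)$ is therefore
\[
\varphi(n):=\E\bigl(q_\beta(y')-n-D_n\bigr)^+-\bigl(q_\beta(y)-n\bigr)^+.
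\]
By the definition of $q_\beta$, $\E\varphi(n(y))=\beta-\beta=0$. For $n\ge q_\beta(y)$, we have $\varphi(n)\ge0$. For $n\le q_\beta(y)$,
\[
\varphi(n)=\E\max\bigl\{q_\beta(y')-q_\beta(y)-D_n,\ n-q_\beta(y)\bigr\},
\]
which is nondecreasing in $n$ because $D_n$ is stochastically decreasing. Hence there is $n_0\in\{0,\ldots,N\}$ such that $\varphi(n)<0$ for $n<n_0$ and $\varphi(n)\ge0$ for $n\ge n_0$.

\paragraph{Step 3: Survival favors negative drift.}
For $y>0$, put $\psi(n):=\Pr(L>y\mid n(y)=n)$. Given $n(y)=n$, the unordered relevances of these $n$ items are iid, from a law that does not depend on $n$. Adding one more such relevance cannot lower $M_{n(y)}$, and $u$ is nonincreasing. So $\psi$ is nonincreasing. The event $L>y$ is determined by the variables on which Step 2 conditions. Consequently,
\begin{equation}\label{eq:drift}
\E\bigl[\ind\{L>y\}(Y(y')-Y(y))\bigr]
=\E\bigl[(\psi(n(y))-\psi(n_0))\,\varphi(n(y))\bigr]\le0.
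\end{equation}
For $y=0$, the event $L>0$ is deterministic and the left side is zero.

\paragraph{Step 4: Summation.}
Let $L_m:=2^{-m}\lceil2^mL\rceil$. Summing \eqref{eq:drift} over consecutive multiples of $2^{-m}$ gives $\E Y(L_m)\le\E Y(0)=\beta$. The process $Y$ is bounded and right-continuous, and $L_m\downarrow L$. Bounded convergence gives $\E Y(L)\le\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}

For real $a$ and integer $n$, averaging over $\xi$ gives
\[
\E(\lfloor a+\xi\rfloor-n)^+=(a-n)^+,\qquad \E[\lfloor a+\xi\rfloor\wedge n]=a\wedge n.
\]
Apply Lemma~\ref{lem:account}(b) with $n=N$, and average over the scores and $\xi$. By Lemma~\ref{lem:overshoot} and $q\le q_\beta$, the charge in \eqref{eq:account} is at most $\beta c$.

For the integral, fix $v$ with $u:=u(v)>0$, and write $K=K(v)\sim B_u$. Let $\theta$ be the probability that an item has relevance above $v$, given that its reservation value is above $v$. Put $f(j):=\E\min\{d,\Bin(j,\theta)\}$. By Lemma~\ref{lem:account}(a), level $v$ contributes $\E f(K)$ to $V$.

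Condition on $K$, and let $j\le K$. Among a uniformly random set of $j$ of the top $K$ items, the number of relevances above $v$ is $\Bin(j,\theta)$. Given the scores, the top $j$ items have the highest probabilities of exceeding $v$, so their count is stochastically at least as large. For a fixed quota value $k$, the integrand of \eqref{eq:account} therefore has mean at least
\[
\E f(k\wedge K)=\sum_{t=1}^k\bigl(f(t)-f(t-1)\bigr)\Pr(K\ge t).
\]
The increments $f(t)-f(t-1)=\theta\Pr(\Bin(t-1,\theta)<d)$ are nonincreasing. With weights $\Pr(K\ge t)$, their average over $t\le k$ is at least their average over all $t$. Thus
\[
\E f(k\wedge K)\ge\frac{\E[k\wedge K]}{Nu}\,\E f(K).
\]
After averaging over $\xi$, the ratio is $1-\E(B_u-q(u))^+/(Nu)\ge1-R(q)$. Integrating over $v$ shows that the rule earns at least $(1-R(q))V-\beta c$. \qed

\subsection{Proof of Proposition~\ref{prop:law} and Corollary~\ref{cor:interface}}

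\paragraph{Step 1: The first bound.}
If $V<c$, inspecting nothing loses $V\le\sqrt{cV}$. Otherwise put $\beta=1/(2\varepsilon)$. The function \eqref{eq:linear} is nondecreasing and equals $Nu+\beta-Nu/(4\beta)$. The variance of $B_u$ is at most its mean, so Lemma~\ref{aux:scarf} gives $q\le q_\beta$ and $R(q)\le1/(4\beta)$. The loss is at most $\beta c+V/(4\beta)=\sqrt{cV}$.

\paragraph{Step 2: The shortage rate.}
We claim that, for $\beta>1$,
\begin{equation}\label{eq:rate}
R(q_\beta)\le\frac1{2\pi(\beta-1)}+\frac4{\beta^2}.
\end{equation}
There is no shortage at $u=1$. For $0<u<1$, put $s^2=Nu(1-u)$, $b=q_\beta(u)-Nu$, and $D=\E(B_u-q_\beta(u))^+$. Then $b=\beta-D$. It suffices to bound $D/s^2$ by the right side of \eqref{eq:rate}.

Suppose $s\ge\beta/2$. The function $g(a):=\E(Z-a)^+$ is log-concave, since tail integrals of log-concave functions are log-concave. Hence $g(a)g(-a)\le g(0)^2=1/(2\pi)$. Lemma~\ref{aux:clt} gives $D\le sg(b/s)+1$ and $sg(-b/s)\ge\beta-1$. Therefore $D\le s^2/(2\pi(\beta-1))+1$, and $1/s^2\le4/\beta^2$ completes this case.

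Suppose $s<\beta/2$. Lemma~\ref{aux:scarf} gives $D\le s^2/(4\beta)\le\beta/16$, so $b\ge15\beta/16$. For all real $y$, $(y-b)^+\le27y^4/(256b^3)$. The fourth central moment of $B_u$ is at most $3s^4+s^2$. Hence
\[
\frac D{s^2}\le\frac{27(3s^2+1)}{256\,b^3}\le\frac{0.096}\beta+\frac{0.128}{\beta^3},
\]
which is below the right side of \eqref{eq:rate}.

\paragraph{Step 3: The second bound.}
The case $V=0$ is trivial. Otherwise take $\beta=1+\sqrt{V/(2\pi c)}$ in \eqref{eq:frontier} and \eqref{eq:rate}. The loss is at most $\sqrt{2cV/\pi}+(1+8\pi)c$, and $1+8\pi<27$.

\paragraph{Step 4: The corollary.}
Every alternative earns at most $V$. If the user observes a page parameter, apply the first bound conditionally on it and use concavity of the square root. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let an item be promising with probability $u$ and empty otherwise. In the run without prizes, every inspection reveals $x_b$. Given the user's randomization, she therefore inspects a fixed number $k$ of items, whatever the ordering. She misses at least $(K-k)^+$ promising items and inspects at least $(k-K)^+$ empty ones. By Lemma~\ref{aux:hay}, $V=cwNu+O(p)$, and the loss is at least
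\begin{equation}\label{eq:news}
c\min_{a\in\mathbb R}\bigl\{\E(a-B_u)^++w\,\E(B_u-a)^+\bigr\}-O(p).
\end{equation}

\emph{Part (a).} Choose $u$ so that $a=q_\beta(u)$ satisfies $\E(B_u-a)^+>RNu$. Both $\Pr(B_u>a)$ and $\Pr(B_u\le a)$ are then positive. Set $w=\Pr(B_u\le a)/\Pr(B_u>a)$. The convex objective in \eqref{eq:news} has right derivative zero at this $a$, so $a$ minimizes it. As $p\to0$, \eqref{eq:news} tends to $\beta c+cw\,\E(B_u-a)^+>\beta c+R\,cwNu$. Take $p$ small.

\emph{Part (b).} Take $w=1$ and $u=\lambda/N$. With $s^2=\lambda(1-\lambda/N)$, Lemma~\ref{aux:clt} gives $\E|B_u-a|\ge s\sqrt{2/\pi}-1$ for all $a$. Let $N\to\infty$, with $p\to0$ fast enough.

\emph{Part (c).} Take $N=1$ and $w=1/u$. Then $V=uwc=c$, whereas inspecting without the score earns $u(1+w)c-c=uc$. Let $u\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:skip}}

For an integer $j\ge2$, take $N=j^4$ and $w=1$. An item is promising with probability $1/j$, empty with probability $1/j^2$, and spam otherwise. Let $K$ and $K'$ count the promising and empty items. Then $K$ has mean $j^3$ and variance $s^2=j^3(1-1/j)$, while $K'$ has mean $j^2$ and variance at most $j^2$. Choose $p$ so that the error terms in Lemma~\ref{aux:hay} are at most $c/j$. Then $V=(j^3+o(1))c$. Call a missed promising item, or an inspected item of another kind, a \emph{mistake}. Each mistake costs $c$.

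\emph{Top-down reading.} Condition on the user's randomization. Let $k$ be her depth if every inspection reveals $x_b$. If $k\le K$, she makes $K-k$ mistakes. Otherwise she makes at least $(k-K)\wedge K'$. For fixed $b>0$, Lemma~\ref{aux:clt} gives, uniformly in $k$,
\[
\E\bigl[|K-k|\wedge K'\bigr]\ge s\,\E\bigl[|Z|\wedge b\bigr]-1-bs\Pr(K'<bs).
\]
Here we used that $|Z-a|$ stochastically dominates $|Z|$ for every $a$. The last probability tends to zero by Chebyshev's inequality. Letting $j\to\infty$ and then $b\to\infty$ gives $V-W\ge(1-o(1))\sqrt{2cV/\pi}$. Proposition~\ref{prop:law} gives the matching upper bound.

\emph{Skipping.} Bisection finds $K+K'$, the number of items before the spam, in at most $\lceil\log_2(N+1)\rceil$ inspections. The user then inspects the top $(K+K'-j^2)^+$ ranks. She makes at most $|K'-j^2|+\lceil\log_2(N+1)\rceil$ mistakes, whose mean is $O(j)=O((V/c)^{1/3})$.

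\emph{Reordering.} List promising items, then spam, then empty items. A user who stops at the first spam makes one mistake whenever spam exists. Pages without spam add at most $N(1/j+1/j^2)^N=o(1)$ expected mistakes. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $x_b=0$, and let each of $n+1$ items be live with probability $1/2$. The first $n$ are long shots. When live, a long shot has a prize worth $A+c/p$ with probability $p$ and is worth zero otherwise, so its reservation value is $A$. The last item is safe. When live, it is worth $A$, so its reservation value is $A-c$. Inspecting the safe item whenever it is live shows that $V\ge(A-c)/2$.

The sorted list begins with $K\sim\Bin(n,1/2)$ live long shots. The safe item, if live, is at rank $K+1$. Fix a deterministic policy, and let $I$ be the set of ranks it inspects when it sees only zeros. Each live long shot has expected net gain at most $pA$, and some prize exists with probability at most $np$. Without prizes, the policy finds a live safe item only if $K+1\in I$. If the safe item is not live, the policy wastes $c$ on every rank in $I$ that exceeds $K$. Its expected surplus is therefore at most
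\[
\frac12\sum_{t\in I}\bigl[A\Pr(K=t-1)-c\Pr(K\le t-1)\bigr]+O(p).
\]
Let $t_0$ be the largest rank whose bracket is positive. The first term is at most
\[
\frac A2\Pr(K\le t_0-1)\le\frac{A^2}{2c}\max_t\Pr(K=t).
\]
Take $n$ large and then $p$ small. The bound is uniform over policies, so it covers randomized ones. \qed

\subsection{Proof of Proposition~\ref{prop:meter}}

Let $o_j$ indicate that item $j$ is admitted. The stock after step $j$ is $X_j=X_{j-1}+a_j-o_j\ge0$. Draw in advance the relevance that each item would have if live, independently of all tokens and live indicators.

\paragraph{Step 1: The output theorem.}
We show by induction that $o_1,\ldots,o_j,X_j$ are independent, with $\Pr(o_i=1)=\pi_i$ and $\Pr(X_j=n)=P_n:=(1-\gamma)\gamma^n$. The pair $(o_j,X_j)$ is a function of $X_{j-1}$ and fresh randomness, so it is independent of $o_1,\ldots,o_{j-1}$. It remains to compute its law. Drop the subscript $j$ from $\ell_j$ and $\pi_j$, and note that $\pi(1-\ell)=\gamma\ell(1-\pi)$. Then
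\begin{align*}
\Pr(o_j=1,X_j=n)&=\ell\bigl[\pi P_n+(1-\pi)P_{n+1}\bigr]=\pi P_n&&(n\ge0),\\
\Pr(o_j=0,X_j=n)&=(1-\ell)\bigl[\pi P_{n-1}+(1-\pi)P_n\bigr]=(1-\pi)P_n&&(n\ge1),\\
\Pr(o_j=0,X_j=0)&=(1-\pi)P_0.
\end{align*}

\paragraph{Step 2: Value retained.}
Condition on tokens and live indicators, and apply Lemma~\ref{lem:account}(b) with $n$ equal to the number of admitted items. The stock is nonnegative, so $K(v)\le k(v)$. The integral in \eqref{eq:account} is thus the informed value of the admitted items.

Items are admitted independently with probabilities $\pi_j\ge\gamma\ell_j$. The admitted set therefore stochastically contains a set obtained by keeping each live item independently with probability $\gamma$. For every integer $m\ge0$, $\E\min\{d,\Bin(m,\gamma)\}\ge\gamma\min\{d,m\}$. Applying this at each level $v$ shows that the integral has mean at least $\gamma V$.

\paragraph{Step 3: Unused tokens.}
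Let $M^{(j)}$ be the $d$-th largest among $d$ copies of $x_b$ and the relevances of the admitted items with labels at most $j$. The labels with $r_j>M^{(j-1)}$ form an initial segment $1,\ldots,J$, possibly empty. We have $T^\star=\sum_{j\le J}o_j$ and $M_{T^\star}=M^{(J)}$. Every later label has reservation value at most $M^{(J)}$, so
\[
k(M_{T^\star})\le X_0+\sum_{j\le J}a_j=T^\star+X_J.
\]
The event $J=j$ is determined by $o_1,\ldots,o_j$ and the relevances drawn in advance. By Step 1 it is independent of $X_j$. Hence $\E X_J=\gamma/(1-\gamma)$, which proves the first claim. Substituting $\gamma=1-\sqrt{c/V}$ gives $V-2\sqrt{cV}+c$. The token schedule is independent of the page, so some realization of it earns at least the average. \qed

\subsection{Proof of Proposition~\ref{prop:cusum}}

Here $r_t=\mu_t+\kappa$. Put $\Delta_t:=M_{t-1}-r_t$. This sequence is nondecreasing, $\Delta_t$ is determined by $\eta_1,\ldots,\eta_{t-1}$, and $t\le T^\star$ exactly when $\Delta_t<0$. Also $S_t=(S_{t-1}+\Delta_t-\eta_t)^+$. Let $T$ be the depth of the rule. With $G_t$ as in the proof of Lemma~\ref{lem:account}, the loss is
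\begin{equation}\label{eq:split}
\E\sum_{T^\star<t\le T}(-G_t)+\E\sum_{T<t\le T^\star}G_t.
\end{equation}

\paragraph{Step 1: Stopping late.}
The function $a\mapsto\E(\eta_t-a)^+$ is convex and nonnegative, with value $c$ and slope $-p$ at $\kappa$. For $t>T^\star$, it follows that $-G_t\le p\tilde\Delta_t$, where $\tilde\Delta_t:=\Delta_t\wedge(c/p)\ge0$. Define
\[
\tilde S_t:=\sum_{i\le t}\ind\{\Delta_i\ge0\}(\tilde\Delta_i-\eta_i).
\]
By induction, $\tilde S_t\le S_t$. Let $\tau$ be the first time that $\tilde S_t\ge h$, or $N$ if there is none. Then $T\le\tau$, and optional stopping bounds the first term of \eqref{eq:split} by $p\,\E\tilde S_\tau$.

For $Y\sim\N(m,\sigma^2)$ and $m,a\ge0$, we have $\E[Y-a\mid Y\ge a]\le m+\sigma$. Indeed, if $a\ge m$, the Gaussian mean excess is at most $\sigma$. If $a<m$, then $\E[Y\mid Y\ge a]\le\E[Y\mid Y\ge m]\le m+\sigma$. Applying this to the increment that crosses $h$ gives $\E\tilde S_\tau\le h+c/p+\sigma$. The first term of \eqref{eq:split} is thus at most $ph+c+p\sigma$.

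\paragraph{Step 2: Stopping early.}
The second term vanishes unless $T<N$, in which case $S_T\ge h$. For fixed $v$, the events $\{M_{t-1}\le v<x_t\wedge r_t\}$ with $t>T$ are disjoint. They are empty unless $M_T\le v<r_{T+1}$. By \eqref{eq:gain}, the expected gain forgone, given the history at $T$, is at most $(-\Delta_{T+1})^+\le(-\Delta_T)^+$. So the second term is at most
\begin{equation}\label{eq:early}
\int_0^\infty\Pr(S_T\ge h,\ \Delta_T<-\delta)\,d\delta.
\end{equation}

Extend $(\eta_t)$ to an infinite iid sequence. Let $\nu$ be the first $t$ with $\eta_t>\kappa$, so that $\E\nu=1/p$. Fix $\delta>0$, and put $C_0=0$ and $C_t=(C_{t-1}-\delta-\eta_t)^+$. On the event in \eqref{eq:early}, $\Delta_t<-\delta$ for all $t\le T$, so $C_T\ge S_T\ge h$. Moreover $T\le\nu$ on this event, because $\eta_t>\kappa$ forces $\Delta_{t+1}>0$.

Put $\lambda=2\delta/\sigma^2$ and $f(y)=e^{\lambda y}-1-\lambda y\ge0$. Since $f(y^+)\le f(y)$ and $\E e^{-\lambda(\delta+\eta_t)}=1$, the process $f(C_t)-\lambda\delta t$ is a supermartingale. Stop it at $\nu$ or when $C_t\ge h$, whichever comes first. Optional stopping and Fatou's lemma give
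\[
f(h)\Pr\Bigl(\max_{t\le\nu}C_t\ge h\Bigr)\le\lambda\delta/p.
\]
By Jensen's inequality, $f(h)=(\lambda h)^2\int_0^1(1-y)e^{\lambda hy}\,dy\ge\frac12(\lambda h)^2e^{\lambda h/3}$. Hence \eqref{eq:early} is at most
\[
\int_0^\infty\frac{\sigma^2}{ph^2}\,e^{-2\delta h/(3\sigma^2)}\,d\delta=\frac{3\sigma^4}{2ph^3}.
\]
With $h=3\sigma/(2\sqrt p)$, the total loss is at most $(\frac32+\frac49)\sigma\sqrt p+\sigma p+c\le3\sigma\sqrt p+c$. This proves (a).

\paragraph{Step 3: The lower bound.}
Put $\delta=\sigma\sqrt p/2$ and $n=\lfloor1/(4p)\rfloor$. Consider the two flat pages $\mu_t\equiv x_b-\kappa\pm\delta$, on which the order of inspection is irrelevant. Their reservation values are $x_b\pm\delta$. Put $p_\pm:=\Pr(\eta_t>\kappa\mp\delta)$. As $c/\sigma\to0$, we have $\kappa/\sigma\to\infty$ and $\delta\kappa/\sigma^2\to0$. Hence $p_\pm/p\to1$ and $np_\pm\to1/4$.

Fix a policy, and let $P_\pm$ be its probability of making more than $n$ inspections on each page. This event depends only on the first $n$ observations and the policy's randomization. The two laws of those observations are within total variation distance $\delta\sqrt n/\sigma\le1/4$. Thus $P_+\le P_-+1/4$.

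On the lower page $V=0$, and each inspection loses at least $\delta p_-$ in expectation. The loss there is at least $\delta(P_-/4-o(1))$.

On the upper page, Lemma~\ref{lem:account}(a) gives $\delta(1-(1-p)^N)\le V\le\delta$, so $V=(1-o(1))\delta$. Each of the first $n$ inspections gains at most $\delta p_+$ in expectation. Any continuation gains at most $\delta$, by the same lemma with the current best as outside option. The loss there is at least $\delta(3/4-P_+-o(1))\ge\delta(1/2-P_--o(1))$.

Finally, $\max\{P_-/4,\ 1/2-P_-\}\ge1/10$. One of the two losses is therefore at least $(1/20-o(1))\sigma\sqrt p$. \qed

\end{document}
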